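# The Exchange Rate Between Prior Information and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labelled examples can one bit of prior information replace? For a binary classification problem, let $\mathcal R(b,n)$ be the minimax error given $b$ bits of prior information and $n$ examples. We determine which functions $\mathcal R$ can occur. Weighted voting shows that, in lowering the error from $q$ to $p$, one bit replaces at most $1/\psi$ examples, where $\psi=2q(1-h(p/2q))$ and $h$ is the binary entropy. We prove that this inequality and monotonicity are the only constraints. Every function that obeys them is the tradeoff of some noise-free problem, up to $O(\sqrt{n\log n})$ bits and $O(\sqrt{\log n/n})$ in error. For errors bounded away from zero, the same holds at finer scales with a constant-factor loss in the exchange rate. We also prove that hold-out validation is minimax optimal. Matching the best of $M$ arbitrary learners trained on $n$ examples, when $n+k$ examples are available, costs $\Theta(\min\{1,\sqrt{\log M/(k+1)}\})$, however large $n$ is.

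## 1. Introduction

Prior information and data can substitute for each other: a learner given the right architecture or prior needs fewer examples. Majumdar (2023) introduced the *prioritized risk* to study the limits of this substitution. That paper asks how much prior information a given level of performance requires. It also asks whether PAC-Bayes bounds give the optimal tradeoff and, if they do not, which algorithms do.

One general relation is familiar. If the missing information is a choice among $2^\ell$ learners, we can train them all and select one using about $\ell/\epsilon^2$ further examples, at a cost of $\epsilon$ in error. This looks wasteful, because the training sample plays no part in the selection. Reusing it, as cross-validation does, might give a better relation. There might also be other relations, such as diminishing returns to prior information. We settle both points for binary classification.

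**Statement of contributions.**

- We define the *tradeoff surface* of a problem and derive an *exchange law* that it must satisfy (Sec. 3). The law is a short consequence of Vovk's (1990) voting rule. It improves on the PAC-Bayes exchange rate by a factor of up to two.
- Our main result is the converse. Every monotone surface that satisfies the law is realized by some problem, up to lower-order terms (Theorem 4.4). Thus the exchange rate is exact, and there is no further law at this resolution. Theorem 4.5 gives a constant-factor converse with no slack depending on $n$.
- We prove that no reuse of data improves the worst-case guarantee of hold-out validation by more than a universal constant (Theorem 5.1). This holds for all training sizes, validation sizes and numbers of learners. It also determines the prioritized risk of combining learners (Corollary 5.2).

## 2. Background: prioritized risk and validation

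A *problem* is a family $\{P_\theta\}_{\theta\in\Theta}$ of distributions on $\mathcal X\times\{\pm1\}$. It is *noise-free* if, under each $P_\theta$, the label is a function of the instance. A learner using $n$ examples is a measurable map $\sigma:(\mathcal X\times\{\pm1\})^n\times\mathcal X\to[-1,1]$, whose value is the mean of its randomized prediction. Its risk is its error probability,
$$\mathcal R(\sigma,\theta)=\tfrac12\,\mathbb E\big[1-Y\sigma(Z_1^n,X)\big],$$
where $Z_1,\dots,Z_n,(X,Y)$ are i.i.d. from $P_\theta$.

**Prioritized risk.** For a prior function $\pi:\Theta\to(0,\infty)$, Majumdar (2023) defines
$$\mathcal R_{\rm prior}(\pi)=\inf_\sigma\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta).$$
The choice $\pi\equiv1$ gives the minimax risk.

**Validation.** Suppose one of $2^\ell$ trained classifiers has error $p$, and we select among them using $k$ fresh examples. The PAC-Bayes bound (Seeger, 2002) certifies error $q>p$ once $k\,\mathrm{kl}(p\|q)$ exceeds $\ell$, up to lower-order terms. The binary divergence $\mathrm{kl}$ and the binary entropy $h$ are measured in bits.

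## 3. The tradeoff surface

### 3.1 Definition

We measure prior information by the length of a message that may depend on $\theta$ and $n$, but not on the sample. Such a message selects a learner.

**Definition 3.1 (Tradeoff surface).** For integers $b\ge0$ and $n\ge1$, let
$$\mathcal R(b,n)=\inf_{\sigma_1,\dots,\sigma_{2^b}}\ \sup_{\theta\in\Theta}\ \min_i\ \mathcal R(\sigma_i,\theta),$$
where each $\sigma_i$ uses $n$ examples.

Equivalently, the message selects a prior to which $\theta$ conforms. Indeed, $\mathcal R(b,n)$ is the infimum of $\max_i\mathcal R_{\rm prior}(\pi_i)$ over families of $2^b$ prior functions with $\max_i\pi_i\ge1$ everywhere. One inequality is immediate. For the other, take learners achieving $r>\mathcal R(b,n)$ and set $\pi_i(\theta)=r/\max\{r,\mathcal R(\sigma_i,\theta)\}$.

The surface takes values in $[0,1/2]$ and is nonincreasing in both arguments. Define
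$$\psi(p,q)=2q\Big[1-h\Big(\frac p{2q}\Big)\Big]\quad\text{for }0\le p<q\le\tfrac12,$$
and $\psi(p,q)=0$ for $p\ge q$.

### 3.2 Implications for learning algorithms

**Theorem 3.2 (Exchange law).** *For every problem and all integers $b,\ell,k\ge0$ and $n\ge1$,*
$$(k+1)\,\psi\big(\mathcal R(b+\ell,n),\,\mathcal R(b,n+k)\big)\le\ell .\tag{1}$$

The learner behind (1) trains the candidates on $n$ examples and combines them by a weighted vote, with weights learned from the other $k$. All proofs are in Appendix A. Since $\psi\ln2\ge2(q-p)^2$ for $p<q$, the law implies
$$\mathcal R(b,n+k)\le\mathcal R(b+\ell,n)+\sqrt{\frac{\ell\ln2}{2(k+1)}}.\tag{2}$$

**Remark 3.3 (Relationship to PAC-Bayes).** For $p<q$ we have $\mathrm{kl}(p\|q)\le\psi(p,q)\le2\,\mathrm{kl}(p\|q)$. The first inequality is strict unless $q=1/2$. In going from 10% to 9% error, for example, PAC-Bayes prices one bit at about 1210 examples, while (1) prices it at about 692.

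### 3.3 Implications for learning problems

The law has the form of an uncertainty principle. Suppose a problem has minimax risk at least $q$ at sample size $n+k$. Reaching risk $p$ with $n$ examples then requires at least $(k+1)\psi(p,q)$ bits of prior information. To show that nothing more is true in general, we name the candidate surfaces.

**Definition 3.4.** A function $F:\{0,1,\dots\}\times\{1,2,\dots\}\to[0,1/2]$ is *$\lambda$-lawful* if it is nonincreasing in both arguments and
$$(k+1)\,\psi\big(F(b+\ell,n),F(b,n+k)\big)\le\lambda\ell\qquad\text{for all }b,\ell,k\ge0,\ n\ge1 .$$

By Theorem 3.2, every tradeoff surface is 1-lawful.

## 4. Converses to the exchange law

### 4.1 Reduction from parity experiments to classification

We first build experiments whose observations belong to *sets* of examples. We then simulate them with i.i.d. data.

**Definition 4.1 (Parity experiment).** Fix $q\in[0,1/2]$, a finite set of *columns* $c$ with *orders* $w_c\ge1$, and a finite set of *secrets*. Each secret $s$ gives each column a *bias* $\gamma_c(s)\in[-1,1]$.

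Every point $u$ independently receives a uniform label $y_u$ and an independent flag $a_u\sim\mathrm{Bernoulli}(2q)$. Given these, each column $c$ and each set $W$ of $w_c$ points receive an independent *check* $\xi_{c,W}\in\{\pm1\}$ with mean $\gamma_c(s)$. If $W=\{u\}$, the mean is $a_u\gamma_c(s)$ instead.

With $n$ examples, the points are $0,1,\dots,n$ and the learner must predict $y_0$. Its *view* consists of:

- all flags, the labels $y_1,\dots,y_n$, and also $y_0$ if $a_0=0$;
- the checks $\xi_{c,W}$ with $0\notin W$;
- the *votes* $y_0\xi_{c,W}$ with $0\in W$.

Write $\bar{\mathcal R}$ for risks in this experiment. Define $\bar{\mathcal R}(b,n)$ as in Definition 3.1, with secrets in place of parameters.

Guessing when $a_0=1$ gives $\bar{\mathcal R}\le q$. High orders are useful because one check serves as a vote for each of its $w$ members. Leaving these members out in turn therefore tests the same random bit $w$ times.

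**Proposition 4.2 (Reduction).** *For every parity experiment, all integers $B\ge0$ and $N\ge1$, and every $\delta\in(0,1)$, there is a noise-free problem with finite $\mathcal X$ and $\Theta$ such that:*

1. $\mathcal R(b,n)\le\bar{\mathcal R}(b,n)+\delta$ *for all $b$ and all $n\le N$;*
2. $\mathcal R(b,n)\ge\bar{\mathcal R}(b,n)-\delta$ *for all $b\le B$ and all $n\le N$;*
3. $\mathcal R(b,n)\le\delta/n$ *for all $b$ and all $n>N$.*

The proof splits each check into shares held by the members of $W$. The check becomes visible only when all of them have been sampled.

### 4.2 A lower bound in the presence of prior information

In a *block experiment*, block $j$ has $M_j$ columns of order $w_j$. A secret $s=(s_j)$ chooses one *planted* column in each block, and all combinations are allowed. The planted column has bias $\gamma_j$ and the others have bias zero.

Work with the points $0,\dots,N$, and let $Q$ be the law in which all biases are zero. Let $\Lambda_{j,i}$ be the likelihood ratio of column $i$ of block $j$, for bias $\gamma_j$ against bias zero. For $\Gamma_j\in(0,\infty]$, put $\tilde\Lambda_{j,i}=\Lambda_{j,i}\mathbf 1\{\Lambda_{j,i}\le\Gamma_j\}$.

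**Lemma 4.3.** *Suppose that under each secret $s$ we have $\mathbb P(\Lambda_{j,s_j}>\Gamma_j)\le\zeta_j$. Suppose also that $\mathbb E_Q[\tilde\Lambda_{j,i}^2\mid\text{flags}]\le v_j$. Then*
$$\bar{\mathcal R}(b,N)\ \ge\ q-\sum_j\zeta_j-\Big(2^{b+1}\sum_j\frac{v_j}{M_j}\Big)^{1/2}.$$

### 4.3 The exchange law is the only law

**Theorem 4.4 (Characterization of tradeoffs).** *Let $F$ be 1-lawful. There is a noise-free problem on a countable instance space such that, for all $b\ge0$ and $n\ge1$,*
$$\mathcal R(b,n)\ge F(b,n)-\varepsilon_n\qquad\text{and}\qquad\mathcal R(b+\Delta_n,n)\le F(b,n)+\varepsilon_n ,$$
*where $\varepsilon_n=20\sqrt{\ln(n+1)/(n+1)}$ and $\Delta_n=\lceil33\sqrt{n\ln 2n}\,\rceil$.*

For each pair $(b_0,N)$, we build a problem whose risk at $(b_0,N)$ is about $F(b_0,N)$. Its risk everywhere else is about as small as the law allows. This takes one block of order one for each lower error level. The union of these problems realizes $F$.

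The slack $\Delta_n$ arises because the information carried by $n$ examples fluctuates by about $\sqrt n$ bits. Blocks of high order remove this dependence on $n$.

**Theorem 4.5 (Characterization at every scale).** *Let $q_0\in(0,1/2]$ and $\lambda=q_0/(1800\ln(1/q_0))$. Let $F\ge q_0$ be $\lambda$-lawful, and let $\varepsilon\in(0,1)$. There is a noise-free problem on a countable instance space such that, for all $b\ge0$ and $n\ge1$,*
$$\mathcal R(b,n)\ge F(b,n)-\varepsilon\qquad\text{and}\qquad\mathcal R(b+\Delta,n)\le F(b,n)+\varepsilon ,$$
*where $\Delta=\lceil4\log_2(3/\varepsilon)\rceil$.*

## 5. Hold-out validation is minimax optimal

The next result has no slack in either bits or examples. It shows that (2) is tight even for a single bit.

**Theorem 5.1.** *For all $n\ge1$, $k\ge0$ and $b\ge1$, there is a finite noise-free problem with*
$$\mathcal R(0,n+k)\ \ge\ \mathcal R(b,n)+2^{-14}\min\Big\{1,\sqrt{\frac b{k+1}}\Big\}.$$

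The bound applies to every learner with $n+k$ examples. The learner may know the problem and the code of all the candidates, retrain them on every subsample, and combine them in any way.

Now fix learners $\sigma_1,\sigma_2,\dots$ using $n$ examples, and priorities $\pi_1=\pi_2\ge\pi_3\ge\dots>0$. The prioritized risk of combining them is
$$\inf_\sigma\ \sup_{P,\,i}\ \pi_i\big[\mathcal R(\sigma,P)-\mathcal R(\sigma_i,P)\big],\tag{3}$$
where $\sigma$ uses $n+k$ examples and $P$ ranges over all distributions.

**Corollary 5.2.** *The supremum of (3) over instance spaces and lists of learners is within universal constant factors of*
$$\sup_{i\ge2}\ \pi_i\min\Big\{1,\sqrt{\frac{\ln i}{k+1}}\Big\}.$$
*For $k\ge1$, the upper bound is attained by minimizing hold-out error plus the Occam penalty $\sqrt{\ln(i+1)/k}$.*

## 6. Examples

### 6.1 Feature selection

Fix $0<p<q\le1/2$. A single block of order one, with $2^m$ columns and bias $1-p/q$, is already an i.i.d. problem. A fraction $1-2q$ of the instances display their label. On the rest, one of $2^m$ features is correlated with the label. By Lemmas 4.3 and A.1, the risk falls from $q-o(1)$ to $p+o(1)$ across the strip
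$$b+n\,\psi(p,q)=m\pm O(\sqrt{n\ln n}).$$
So this problem trades bits for examples at exactly the rate in (1).

### 6.2 Returns to prior information

Let $n^*(b)$ be a nonincreasing sequence of positive integers whose steps have size at most one. Put $F(b,n)=1/2$ for $n<n^*(b)$ and $F(b,n)=0$ otherwise. Since $\psi(0,1/2)=1$, this surface is 1-lawful. Theorem 4.4 makes $n^*$ a sample complexity, up to the stated slack. Returns to prior information can therefore diminish, increase or alternate.

### 6.3 Choosing between two architectures

Take $b=1$ and fix $k$. Leave-$k$-out cross-validation tests both candidates on every example, so one might expect its regret to vanish as $n\to\infty$. By Theorem 5.1, the worst-case regret of every procedure stays of order at least $1/\sqrt{k+1}$.

## 7. Related Work

**Prior information and sample complexity.** Our questions come from Majumdar (2023). Haussler, Kearns and Schapire (1994) bound the Bayes error by half the information gain, which is the Bayesian counterpart of $\psi(0,q)=2q$. Learning from a short message alone is closely related to the representation dimension of Beimel, Nissim and Stemmer (2013). Høgsgaard, Rebeschini and Wegel (2026) determine a different tradeoff, between uniform and distribution-dependent rates.

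**Expert advice and aggregation.** The voting rule and its constants are due to Vovk (1990). Cesa-Bianchi et al. (1997) analyse such rules for binary prediction and apply them to batch learning. Vovk (1998) proves that the constants are optimal against an online adversary. For fixed classifiers, lower bounds are of order $\sqrt{\log M/(n+k)}$ (see Lecué, 2007). They match the hold-out only when $k\gtrsim n$, whereas Theorem 5.1 covers all $n$ and $k$. We know of no earlier characterization of tradeoff surfaces.

**Cross-validation.** Blum, Kalai and Langford (1999) show that cross-validation estimates error at least as well as a hold-out of one fold. The oracle inequalities of van der Vaart, Dudoit and van der Laan (2006) have remainders governed by the size of a validation fold. Theorem 5.1 shows that, in classification, no procedure avoids this dependence. Better guarantees are available for stable learners (Kale, Kumar and Vassilvitskii, 2011) and for affine estimators (Bellec, 2018). Luo and Barber (2024) prove limits on *testing* the performance of black-box algorithms. Our bound concerns prediction and has no black-box restriction.

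**Techniques.** Lemma 4.3 is a soft-covering argument (Wyner, 1975; Han and Verdú, 1993). Lemma A.1 uses threshold decoding (Shannon, 1957). The sharing scheme in Proposition 4.2 is the standard additive one (Benaloh and Leichter, 1988).

## 8. Discussion and conclusions

In binary classification, the tradeoff between prior information and data is governed by one inequality, with exchange rate $\psi$. The PAC-Bayes rate is within a factor of two of $\psi$, and weighted voting attains $\psi$ itself. A larger training sample does not make the choice between inductive biases any cheaper in the worst case.

### 8.1 Future work

We have not determined the exact exchange rate for fewer than about $\sqrt n$ bits. At that scale our constants are not sharp, and Theorem 4.5 needs risks bounded away from zero. The problems in Theorem 5.1 also have very high dimension and an unknown instance distribution. It remains open whether unlabelled data, or a restriction to efficient candidates, allows a learner to beat the hold-out.

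## A. Proofs

Let $\phi(\gamma)=\frac{1+\gamma}2\ln(1+\gamma)+\frac{1-\gamma}2\ln(1-\gamma)$. Then $\phi(0)=0$ and $\phi'(\gamma)=\operatorname{artanh}\gamma\ge\gamma$. For $p<q$ and $g=1-p/q$,
$$\psi(p,q)\ln2=2q\,\phi(g)\ \ge\ qg^2\ \ge\ 2(q-p)^2.\tag{4}$$

### A.1 Proof of Theorem 3.2 and Remark 3.3

Fix $\beta>0$ and learners $\sigma_1,\dots,\sigma_M$ using $n$ examples. Let $(X_t,Y_t)$, for $1\le t\le k+1$, be further independent examples. Put
$$e_{i,t}(y)=\tfrac12\big(1-y\sigma_i(Z_1^n,X_t)\big),\qquad u_{i,t}(y)=1-(1-e^{-\beta})\,e_{i,t}(y).$$
Then $\exp(-\beta e_{i,t})\le u_{i,t}\le1$ and $u_{i,t}(1)+u_{i,t}(-1)=1+e^{-\beta}$. Take probability weights $\omega_{i,t}\propto\prod_{t'<t}u_{i,t'}(Y_{t'})$, and set $m_t(y)=-\ln\sum_i\omega_{i,t}u_{i,t}(y)\ge0$. By the AM–GM inequality,
$$m_t(1)+m_t(-1)\ \ge\ c_\beta:=2\ln\frac2{1+e^{-\beta}}.$$

Rule $t$ predicts $-y$ with probability $m_t(y)/(m_t(1)+m_t(-1))$. It uses at most $n+k$ labelled examples and errs with probability at most $m_t(Y_t)/c_\beta$. Telescoping gives, for each $i$,
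$$\sum_tm_t(Y_t)=-\ln\Big(\frac1M\sum_{j}\prod_tu_{j,t}(Y_t)\Big)\le\ln M+\beta\sum_te_{i,t}(Y_t).$$
Let $\sigma$ be the average of the $k+1$ rules. Taking expectations,
$$c_\beta\,\mathcal R(\sigma,\theta)\le\beta\min_i\mathcal R(\sigma_i,\theta)+\frac{\ln M}{k+1}.$$

Split $2^{b+\ell}$ learners into $2^b$ groups of size $2^\ell$, and apply this to each group. With $p=\mathcal R(b+\ell,n)$ and $q=\mathcal R(b,n+k)$, we obtain $c_\beta q-\beta p\le\ell\ln2/(k+1)$. If $0<p<q$, the choice $e^{-\beta}=p/(2q-p)$ makes the left side equal to $\psi(p,q)\ln2$. If $p=0$, let $\beta\to\infty$. This proves (1).

For the remark, let $f(t)=t\ln t-t+1$ and $g=1-p/q$. Then
$$\psi\ln2=qf(1-g)+qf(1+g),\qquad \mathrm{kl}(p\|q)\ln2=qf(1-g)+(1-q)f\Big(1+\frac{gq}{1-q}\Big).$$
Strict convexity of $f$, with $f(1)=0$, gives the first inequality and its equality case. The second follows from $f\geq0$ and $f(1+g)\le f(1-g)$. ∎

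### A.2 Proof of Proposition 4.2

**Construction.** Add a column of order $N+2$ with bias one under every secret. It does not change the view when $n\le N$.

Given $s$, generate labels, flags and checks on a population $[L]$, where $L$ is large. Independently for each $(c,W)$, draw signs $(r_{c,W,u})_{u\in W}$, called *shares*, uniformly subject to
$$\prod_{u\in W}r_{c,W,u}\,y_u=\xi_{c,W}.$$
Define the instance $x_u=\big(u,\ a_u,\ (1-a_u)y_u,\ (r_{c,W,u})_{c,\,W\ni u}\big)$. Let $\theta$ denote the realized population, and let $P_\theta$ be uniform on the $L$ pairs $(x_u,y_u)$. This distribution is noise-free.

For $V\subseteq[L]$, let $\mathcal F_V$ be generated by the labels and flags in $V$, and by the checks and shares of the sets $W\subseteq V$. Any proper subset of the shares of one check is uniform. Hence:

> $(*)$ Given $\mathcal F_V$, the shares $r_{c,W,u}$ with $u\in V$ and $W\not\subseteq V$ are independent uniform signs.

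**Mean.** Let $n\le N$, and suppose the $n+1$ sampled indices are distinct. Multiplying shares and training labels recovers the view of Definition 4.1.

Conversely, the training sample and test instance can be simulated from the view without knowing $s$ or $y_0$. Draw distinct indices uniformly. Shares of sets not contained in the sample are uniform by $(*)$. The remaining shares are uniform subject to products that the view determines.

So each learner $\sigma$ induces a learner $\bar\sigma$ for the parity experiment, and every learner for that experiment arises in this way. Allowing for repeated indices,
$$\big|\mathbb E_\theta\mathcal R(\sigma,\theta)-\bar{\mathcal R}(\bar\sigma,s)\big|\le(n+1)^2/L.$$

**Variance.** Write $\mathcal R(\sigma,\theta)$ as the average of the losses $f_I(\theta)\in[0,1]$ over index tuples $I\in[L]^{n+1}$. We also regard tuples as sets. Put $g_I=\mathbb E[f_I\mid\mathcal F_I]$ and $g_{I,I'}=\mathbb E[f_I\mid\mathcal F_{I\cup I'}]$.

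Let $I$ and $I'$ be disjoint. By $(*)$, $f_I$ and $f_{I'}$ are conditionally independent given $\mathcal F_{I\cup I'}$. Also $g_I$ and $g_{I'}$ are independent. Therefore
$$|\mathrm{Cov}(f_I,f_{I'})|=|\mathrm{Cov}(g_{I,I'},g_{I',I})|\le\|g_{I,I'}-g_I\|_2+\|g_{I',I}-g_{I'}\|_2 .$$

Given $\mathcal F_I$, expand $f_I$ in the Walsh basis of the shares described by $(*)$ with $V=I$. The difference $g_{I,I'}-g_I$ consists of the nonconstant terms all of whose sets $W$ lie in $I\cup I'$. Each nonconstant term involves an index outside $I$. A uniform tuple $I'$ contains that index with probability at most $(n+1)/L$. By Parseval's identity, the average of $\|g_{I,I'}-g_I\|_2^2$ over $I'$ is at most $(n+1)/L$. Adding the contribution of intersecting tuples,
$$\mathrm{Var}_\theta\,\mathcal R(\sigma,\theta)\le(n+1)^2/L+2\sqrt{(n+1)/L}.$$
Thus, as $L\to\infty$,
$$\sup_{\sigma,\ s,\ n\le N}\ \mathbb P\big(|\mathcal R(\sigma,\theta)-\bar{\mathcal R}(\bar\sigma,s)|>\delta\big)\to0 .\tag{5}$$

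**Choice of $\Theta$.** Choose $B'\ge B$ such that there are at most $2^{B'}$ secrets. For each $b\le B'$ and $n\le N$, fix $2^b$ learners $\sigma$ whose induced learners attain $\bar{\mathcal R}(b,n)$. They exist by compactness, and their total number does not depend on $L$.

Let $\Theta_s$ be the set of populations possible under $s$ on which all these learners satisfy $\mathcal R(\sigma,\theta)\le\bar{\mathcal R}(\bar\sigma,s)+\delta$. Put $\Theta=\bigcup_s\Theta_s$. Claim 1 holds for $b\le B'$ by construction. For $b\geq B'$, the surface $\bar{\mathcal R}$ is constant in $b$ and $\mathcal R$ is nonincreasing, so the claim holds for all $b$.

For claim 2, take any learners $\sigma_1,\dots,\sigma_{2^b}$ with $b\le B$. Some secret $s$ has $\min_i\bar{\mathcal R}(\bar\sigma_i,s)\ge\bar{\mathcal R}(b,n)$. By (5) and a union bound, the following two events each have probability above $1/2$ under $s$:
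$$\theta\in\Theta_s,\qquad\qquad\min_i\mathcal R(\sigma_i,\theta)\ge\bar{\mathcal R}(b,n)-\delta.$$
The size of $L$ needed for this does not depend on the learners. So some $\theta$ satisfies both.

For claim 3, suppose the training sample contains $N+1$ distinct indices. Either the test point is one of them, or the added column determines its label. Split the sample into $m=\lfloor n/(N+1)\rfloor\ge1$ batches of size $N+1$. For large $L$, each batch contains a repeat with probability at most $\delta/(2N+2)$. All batches do so with probability at most $\delta/(2^m(N+1))\le\delta/n$. ∎

### A.3 Proof of Lemma 4.3

Let $\mathcal S$ be the set of secrets, and put $S=\sum_jv_j/M_j$. We may assume $S\le1$, since otherwise the bound is negative.

Set $\tilde\Lambda_s=\prod_j\tilde\Lambda_{j,s_j}$ and $m=\mathbb E_Q[\tilde\Lambda_s\mid\text{flags}]$. The variable $m$ does not depend on $s$. It satisfies $m\le1$ and $\mathbb E_Qm\ge1-\sum_j\zeta_j$.

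Under $Q$, the columns are independent given the flags. So the conditional covariance of $\tilde\Lambda_s$ and $\tilde\Lambda_{s'}$ vanishes if $s$ and $s'$ differ in every block. Otherwise it is at most $\prod_{j:s_j=s'_j}v_j$. Summing these nonnegative bounds over all $s'\in\mathcal S$ gives, for every $\mathcal C\subseteq\mathcal S$,
$$\Big\|\sum_{s\in\mathcal C}(\tilde\Lambda_s-m)\Big\|_2^2\le|\mathcal C||\mathcal S|\Big(\prod_j(1+v_j/M_j)-1\Big)\le2S|\mathcal C||\mathcal S| .$$

Take $2^b$ learners with losses $f_i\in[0,1]$, and partition $\mathcal S$ into classes $\mathcal C_i$ according to the best learner. Under $Q$, the view is independent of $y_0$ when $a_0=1$. Hence $\mathbb E_Qf_i\ge q$, and so $\mathbb E_Q[f_im]\ge q-\sum_j\zeta_j$. The best risk, averaged over secrets, is at least
$$\frac1{|\mathcal S|}\sum_i\sum_{s\in\mathcal C_i}\mathbb E_Q[f_i\tilde\Lambda_s]\ \ge\ q-\sum_j\zeta_j-\sum_i\sqrt{2S|\mathcal C_i|/|\mathcal S|}.$$
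By Cauchy–Schwarz, the last sum is at most $\sqrt{2^{b+1}S}$. ∎

### A.4 Proof of Theorem 4.4

We use two facts here and in A.5.

First, consider a union of problems on disjoint instance spaces. Its surface is the supremum of their surfaces, because the test instance identifies the component.

Second, let $F$ be $\lambda$-lawful, and suppose $n\le N$ and $p=F(b,n)<q=F(b_0,N)$. Monotonicity forces $b>b_0$, and so
$$(N+1-n)\,\psi(p,q)\le\lambda(b-b_0).\tag{6}$$

Fix $N\ge1$, and write $T=N+1$ and $\eta=\sqrt{\ln T/T}$. Note that $1/T\le\eta$. For $\gamma\in[2\eta,1)$, put $\mu=2q\phi(\gamma)$ and $D=4\gamma\eta T$. Then $D\ge8\ln T$.

**Lemma A.1.** *Consider a block of order one with bias $\gamma\in[2\eta,1)$ and $2^m$ columns.*

(a) *On $t\le T$ points, the planted log-likelihood ratio exceeds $t\mu+D$ with probability at most $1/T$. It falls below $t\mu-D$ with probability at most $1/T$.*

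(b) *If $n\le N$ and $(m-b)\ln2\le n\mu-D-\ln T$, then $\bar{\mathcal R}(b,n)\le q(1-\gamma)+2/T$.*

*Proof.* The log-likelihood ratio is a sum of independent copies of $U=a\ln(1+\gamma\xi)$, which has mean $\mu$. We have
$$\mathbb E\big[U^2e^{|U|/2}\big]\le\sqrt2\,\gamma^2+\tfrac12\sqrt{1-\gamma}\,\ln^2(1-\gamma)\le6\gamma^2.$$
Indeed, the second term is at most $2\gamma^2$ when $\gamma\le1/2$, and it is always at most $8/e^2$. Taylor's theorem now gives $\mathbb Ee^{\nu U}\le\exp(\nu\mu+3\nu^2\gamma^2)$ for $|\nu|\le1/2$. Chernoff's bound with $\nu=\pm\eta/\gamma$ gives probability at most $\exp(-4\eta^2T+3\eta^2T)=1/T$. This proves (a).

For (b), the message names a group of $2^{\max\{m-b,0\}}$ columns containing the planted one. The learner picks the column in that group with the largest likelihood ratio on the training points, and follows its vote when $a_0=1$. By Markov's inequality, each rival column reaches likelihood ratio $e^{n\mu-D}$ with probability at most $e^{D-n\mu}$. With (a), the chosen column is wrong with probability at most $2/T$. Following the planted column has risk $q(1-\gamma)$. ∎

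**Components.** For each $(b_0,N)$, let $q=F(b_0,N)$. Take one block of order one for each integer $j\ge2$ with $\gamma_j:=j\eta<1$. Define $\mu_j$ and $D_j$ as above, and give the block $2^{m_j}$ columns, where
$$m_j=b_0+\big\lceil(T\mu_j+2D_j)/\ln2\big\rceil .$$
Apply Proposition 4.2 with $B=b_0$ and $\delta=\eta$. Our problem is the disjoint union of these components.

**Lower bound.** If there are no blocks, then $\bar{\mathcal R}=q$. Otherwise $\ln T\ge1$, and the number $J$ of blocks is at most $1/\eta$. Apply Lemma 4.3 with $\Gamma_j=v_j=e^{T\mu_j+D_j}$ and $\zeta_j=1/T$. Since $v_j/2^{m_j}\le2^{-b_0}T^{-8}$,
$$\bar{\mathcal R}(b_0,N)\ge q-J/T-\sqrt{2JT^{-8}}\ge q-2\eta .$$
Thus $\mathcal R(b_0,N)\ge F(b_0,N)-3\eta\geq F(b_0,N)-\varepsilon_N$.

**Upper bound.** Fix $(b,n)$ and a component $(b_0,N)$, and let $p=F(b,n)$. We may assume $n\ge2$, because $\varepsilon_1>1/2$. If $n>N$, the component has risk at most $1/n\le\varepsilon_n$. So let $n\le N$, in which case $20\eta\le\varepsilon_n$. It suffices to prove
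$$\bar{\mathcal R}(b+\Delta_n,n)\le p+19\eta.$$

This is immediate if $q\le p+17\eta$. Otherwise put $g=1-p/q$, so that $g-16\eta/q>\eta/q\ge2\eta$. Let $\gamma_j$ be the largest grid point not exceeding $g-16\eta/q$. Then $q(1-\gamma_j)\le p+17\eta$. Since $\phi'(\gamma)\ge\gamma$,
$$2q\phi(g)-\mu_j\ge2q\gamma_j(g-\gamma_j)\ge32\gamma_j\eta .$$
By (4) and (6),
$$(b+\Delta_n-b_0)\ln2\ \ge\ (T-n)\mu_j+32(T-n)\gamma_j\eta+\Delta_n\ln2 .$$

If $T\ge2n$, the middle term is at least $4D_j$. If $T<2n$, the last term is at least $16\sqrt{T\ln T}\ge4D_j$. In both cases,
$$(m_j-b-\Delta_n)\ln2\le n\mu_j-2D_j+\ln2\le n\mu_j-D_j-\ln T.$$
Lemma A.1(b) gives risk at most $p+17\eta+2/T\le p+19\eta$. ∎

### A.5 Proof of Theorem 4.5

Given integers $N,\kappa\ge1$ and a real $z>0$, define
$$w=1+\Big\lfloor\frac N{2\kappa}\Big\rfloor,\qquad A=\binom N{w-1},\qquad A_0=\lceil A/2\rceil,\qquad\gamma=\min\Big\{1,\frac z{\sqrt{A_0}}\Big\}.\tag{7}$$
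A column with these parameters gives an advantage of order $z$, while the whole sample carries only $O(\kappa z^2)$ information about it. Neither estimate depends on $N$.

**Lemma A.2.** *With the parameters (7):*

(a) $\binom{N+1}w\gamma^2\le4\kappa z^2$.

(b) *Let $N-\kappa\le n\le N$. A learner with $n$ examples that is told a column of order $w$ and bias $\gamma$ achieves risk at most $q(1-G)$, where*
$$G\ge\max\big\{\min\{z/2,\,1/4\},\ 1-e^{-z^2/2}\big\}.$$

*Proof.* Since $2\kappa w\ge N+1$, we have $\binom{N+1}w=\frac{N+1}wA\le2\kappa A\le4\kappa A_0$. This proves (a).

A uniform $(w-1)$-subset of $[N]$ meets $N-n$ given points with probability at most $\kappa(w-1)/N\le1/2$. So the learner has $\binom n{w-1}\ge A_0$ votes. When $a_0=1$, it takes the majority of $A_0$ of them and breaks ties at random. Write its conditional error as $(1-G)/2$. The quantity $G$ is nondecreasing in $\gamma$, and equals one if $\gamma=1$.

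For $\gamma<1$, let $S$ be the sum of these votes. Given $y_0=\pm1$, their density relative to uniform signs is $\Lambda^\pm=(1-\gamma^2)^{A_0/2}e^{\pm S\operatorname{artanh}\gamma}$. Taking expectations under uniform signs,
$$1-G=\mathbb E\min\{\Lambda^+,\Lambda^-\}\le e^{-z^2/2},\qquad G=\tfrac12\mathbb E|\Lambda^+-\Lambda^-|\ge(1-\gamma^2)^{A_0/2}\,\gamma\,\mathbb E|S|.$$
Hölder's inequality and $\mathbb ES^4\le3A_0^2$ give $\mathbb E|S|\ge\sqrt{A_0/3}$. For $z\le1/2$ we have $(1-\gamma^2)^{A_0}\ge3/4$, so $G\ge z/2$. Monotonicity gives $G\ge1/4$ for larger $z$. ∎

**Components.** Let $K=\sqrt{32\ln(1/q_0)}\ge2$. For each $(b_0,N)$, let $q=F(b_0,N)$. Take one block for each pair $(\kappa,z)$ of integer powers of two with $1\le\kappa\le2N$ and $\varepsilon\le z\le2K$. The block has parameters (7) and
$$M_{\kappa,z}=2^{\,b_0+\Delta+\lfloor7\kappa z^2\rfloor}$$
columns. Apply Proposition 4.2 with $B=b_0$ and $\delta=\varepsilon/2$, and take the disjoint union.

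**Lower bound.** Apply Lemma 4.3 without truncation. By Lemma A.2(a), we may take $v_{\kappa,z}=e^{4\kappa z^2}\le2^{6\kappa z^2}$. Using $2^{-t}\le1/t$ and $2^\Delta\ge81/\varepsilon^4$,
$$\sum_{\kappa,z}\frac{v_{\kappa,z}}{M_{\kappa,z}}\le2^{1-b_0-\Delta}\sum_{\kappa,z}\frac1{\kappa z^2}\le\frac{6\cdot2^{-b_0-\Delta}}{\varepsilon^2}\le\frac{2^{-b_0}\varepsilon^2}8 .$$
Hence $\bar{\mathcal R}(b_0,N)\ge q-\varepsilon/2$, and so $\mathcal R(b_0,N)\ge q-\varepsilon$.

**Upper bound.** Fix $(b,n)$ and a component $(b_0,N)$, and let $p=F(b,n)$. If $n>N$ or $q\le p+\varepsilon/2$, the component has risk at most $p+\varepsilon$.

Otherwise $g=1-p/q$ lies in $(\varepsilon,1-2q_0]$. Put $k=N-n$, and choose the block with $k+1\le\kappa<2(k+1)$ and $Kg\le z<2Kg$. By (4) and (6),
$$7\kappa z^2\le56K^2(k+1)g^2\le\frac{56K^2\lambda}{q_0}(b-b_0)\le b-b_0 .$$
So $b+\Delta$ bits can name the planted column of this block.

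Now apply Lemma A.2(b). If $g\le1/4$, then $G\ge g$ because $z\ge2g$. If $g>1/4$, then $G\ge1-e^{-K^2/32}=1-q_0\ge g$. Thus $\bar{\mathcal R}(b+\Delta,n)\le q(1-g)=p$, and the component has risk at most $p+\varepsilon/2$. ∎

### A.6 Proof of Theorem 5.1

Take $q=1/2$, $N=n+k$ and $\kappa=k+1$. Put $z=c_0\min\{1,\sqrt{b/\kappa}\}$ with $c_0=2^{-10}$. Use $2^{b-1}$ columns with parameters (7). A secret $(i,\pm)$ gives column $i$ the bias $\pm\gamma$ and leaves the other columns unbiased.

A message of $b$ bits names the secret. The learner reverses the votes if the sign is negative, so Lemma A.2(b) gives
$$\bar{\mathcal R}(b,n)\le\tfrac12-\tfrac z4 .$$

Now draw the secret uniformly, and consider a learner with $N$ examples and no message. Each biased check has Kullback–Leibler divergence at most $\gamma^2$ from a uniform sign. By Lemma A.2(a), the mutual information between the secret and the training data, in nats, satisfies $I\le4\kappa z^2\le4c_0^2b$.

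Let $\omega$ be the posterior given the training data, and put $d_i=\omega(i,+)-\omega(i,-)$. Since $\sum_i|d_i|\le1$, we have $\sum_id_i^2\le\max_i|d_i|$. We bound its mean in two cases.

- If $b\ge80$, Fano's inequality gives $\mathbb E\max_i|d_i|\le\mathbb E\max_s\omega(s)\le(I+\ln2)/(b\ln2)\le1/40$.
- If $b<80$, Pinsker's inequality gives $\mathbb E\max_i|d_i|\le\mathbb E\|\omega-\mathrm{unif}\|_1\le\sqrt{2I}\le1/40$.

Hence $\mathbb E\sum_id_i^2\le1/40$.

Each column supplies $A$ votes. Let $\Lambda_i^\pm$ be their density under bias $\pm\gamma$, relative to uniform signs. Let $f_\pm$ be the density of all the votes, given the training data and $y_0=\pm1$. Then
$$f_+-f_-=\sum_id_i(\Lambda_i^+-\Lambda_i^-).$$
Under uniform signs, the summands are independent and centred. Since $A\gamma^2\le2z^2\le1/2$,
$$\|f_+-f_-\|_2^2=2\big[(1+\gamma^2)^A-(1-\gamma^2)^A\big]\sum_id_i^2\le10z^2\sum_id_i^2 .$$

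The Bayes error equals $\frac12-\frac14\mathbb E\|f_+-f_-\|_1$, which is therefore at least $\frac12-\frac z8$. So $\bar{\mathcal R}(0,N)\ge\bar{\mathcal R}(b,n)+z/8$. Proposition 4.2 with $\delta=z/32$ gives a finite noise-free problem with gap at least $z/16$. ∎

### A.7 Proof of Corollary 5.2

For the lower bound, fix $i\ge2$ and let $b=\lfloor\log_2i\rfloor$. Let $\sigma_1,\dots,\sigma_{2^b}$ attain $\mathcal R(b,n)$ in the problem of Theorem 5.1. Each of them has priority at least $\pi_i$. So (3) is at least $2^{-14}\pi_i\min\{1,\sqrt{b/(k+1)}\}$, and $b\ge\frac12\ln i$.

For the upper bound, the regret never exceeds one, so we may assume $k\ge1$. Condition on the training sample. Let $E_i$ and $\hat E_i$ be the true and hold-out errors of $\sigma_i$, and put $\rho_i=\sqrt{\ln(i+1)/k}$. By Hoeffding's inequality, for $t\ge0$,
$$\mathbb P\Big(\sup_i\,(E_i-\hat E_i-\rho_i)>t\Big)\le\sum_i(i+1)^{-2}e^{-2kt^2}\le e^{-2kt^2}.$$
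So this supremum has mean at most $1/\sqrt k$. The learner that minimizes $\hat E_i+\rho_i$ therefore has risk at most $\mathcal R(\sigma_i,P)+\rho_i+1/\sqrt k$, for every $i$ and $P$. Multiplying the regret by $\pi_i$, and using $\pi_1=\pi_2$ for the term $i=1$, completes the proof. ∎
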